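# Uncoupled Automata and Mixed Nash Equilibria: A Sharp Threshold at 1 − 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with $n$ players, $m$ actions per player and payoffs in $[0,1]$ is played repeatedly by finite automata, each built from its owner's payoff function alone. We ask how many states are needed for the period-by-period mixed actions to become a Nash $\varepsilon$-equilibrium in every game. For fixed $n$ and $\varepsilon$, and $m\to\infty$, there is a sharp threshold. If $\varepsilon\ge 1-1/n$, then $2m+n$ states suffice. If $0<\varepsilon<1-1/n$, then $m^{\Theta(\log m)}$ states are necessary and sufficient. The lower bound allows stochastic transitions, and it holds whether behavior is conditioned on the private states or only on the observed history. It also shows that, below the threshold, $\Omega(\log^2m)$ bits must be communicated even if each player has to output only his own mixed action.

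## 1 Introduction

How much memory do players need in order to settle on a mixed equilibrium of a game that they play repeatedly? We consider this question for *uncoupled* dynamics [14], in which a player's strategy may depend on his own payoffs but not on those of the others.

Hart and Mas-Colell ([15], Theorems 6 and 7) proved that finite recall cannot guarantee convergence of the period-by-period behavior to approximate Nash equilibria, whereas finite memory can. Babichenko [2] began the study of how much memory is required, measuring it by the number of states of an automaton. He showed that $2m$ states, for players with $m$ actions, are enough to reach a pure equilibrium whenever there is one. Jaggard et al. [16] studied the minimal recall for pure equilibria and raised the corresponding question for mixed ones.

Here we treat all games, so the target is a mixed $\varepsilon$-equilibrium. For a fixed number $n$ of players and a fixed $\varepsilon$, we show that the number of states is at most linear in $m$ when $\varepsilon\ge1-1/n$, and is $m^{\Theta(\log m)}$ for every smaller positive $\varepsilon$. Thus polynomially many states guarantee no better constant accuracy than $2m+n$ states do. For $\varepsilon\le 1/50$ we also determine how the exponent depends on $\varepsilon$, up to a factor depending at most on $n$.

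Our upper bounds implement known existence results. Equilibria with supports of size two and error $1-1/n$ come from [8] for two players and from [5, 17] in general. Equilibria with logarithmic supports come from [1, 18, 3]. The lower bounds are the main contribution, and four kinds of earlier lower bounds are related to them.

- *Support size.* Feder, Nazerzadeh and Saberi [11] showed that bounded supports cannot beat $1/2$ for two players; see [5, 17] for $1-1/n$. This does not bound the number of states, since one state can carry any mixed action. In a two-player constant-sum game one state gives an exact equilibrium.
- *Oblivious search.* Daskalakis and Papadimitriou [9] proved a quasi-polynomial lower bound, for small $\varepsilon$, when candidate equilibria are chosen without looking at the game. The mixed actions of an uncoupled automaton may depend arbitrarily on its owner's payoffs.
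- *Communication.* Polynomial lower bounds are known for a small constant $\varepsilon$ [4], and $1/2$ is the limit of one-way communication between two players [13]. For fixed $n$ and $\varepsilon$, however, the communication complexity is itself at most polynomial in $m$.
- *Computation.* Rubinstein [20] proved a quasi-polynomial time lower bound for a small constant $\varepsilon$, under a complexity hypothesis. Our bound is unconditional. For two players it includes the range $1/3<\varepsilon<1/2$, where someone who sees both payoff functions can find an $\varepsilon$-equilibrium in polynomial time [10].

The main construction is a random two-player contest in which at most one side wins. Any mixed action that either side can prepare from its own payoffs is almost certain to have a nearly perfect counter. Letting every pair of players hold such a contest gives the constant $1-1/n$.

The model and the results are in Section 2. Section 3 constructs the two-player games on which the lower bounds rest. Section 4 proves the bounds for any number of players. Two lemmas on random matrices are proved in Appendices A and B.

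## 2 The Model

### 2.1 The Game

There are $n\ge2$ players, each with the action set $[m]=\{1,\dots,m\}$, where $m\ge2$. Put $A=[m]^n$. A game is a tuple $U=(u^1,\dots,u^n)$ of functions $u^i:A\to[0,1]$, extended to mixed actions by taking expectations. It is a *win-lose game* if all payoffs are $0$ or $1$. A profile $x=(x^1,\dots,x^n)$ of mixed actions is a *Nash $\varepsilon$-equilibrium* if
$$u^i(b,x^{-i})\le u^i(x)+\varepsilon\qquad\text{for all } i \text{ and all } b\in[m].$$

Logarithms are natural. The relative entropy of two distributions is $D(x\|y)=\sum_b x(b)\log (x(b)/y(b))\ge0$. For a set $Z$ and $0<\rho<1$,
$$y(Z)\le\rho\quad\Longrightarrow\quad D(x\|y)\ge x(Z)\log(1/\rho)-\log2. \tag{1}$$
Indeed, passing to the partition into $Z$ and its complement does not increase relative entropy, and a two-point distribution has entropy at most $\log 2$.

### 2.2 The Dynamic Setup

The game is played in periods $t=1,2,\dots$. After period $t$ everyone observes the realized profile $a(t)\in A$. Different players randomize independently.

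### 2.3 Automata

We use the automata of [2]. An automaton $\Lambda^i$ for player $i$ has a finite set of states $\Psi^i$, a starting state $s^i(1)$, an action function $f^i:\Psi^i\to\Delta([m])$, and a transition function $g^i:A\times\Psi^i\to\Delta(\Psi^i)$. In period $t$ the action is drawn from $f^i(s^i(t))$, and the next state is drawn from $g^i(a(t),s^i(t))$. A *$K$-automaton* has at most $K$ states.

There are two natural meanings of the mixed action used in period $t$:

- the *private behavior* $x^i(t)=f^i(s^i(t))$;
- the *public behavior* $\bar x^i(t)$, which is the conditional distribution of $a^i(t)$ given $a(1),\dots,a(t-1)$.

They coincide when transitions are deterministic. With stochastic transitions the public behavior can take infinitely many values, so it needs a separate argument.

### 2.4 Strategy Mappings

An *uncoupled strategy mapping to $K$-automata* assigns to each player $i$ and each payoff function $u^i$ a $K$-automaton $\varphi^i(u^i)$. No computational restriction is placed on $\varphi^i$. It is an *$\varepsilon$-Nash mapping* if, in every game, almost surely the behavior profile is a Nash $\varepsilon$-equilibrium in all but finitely many periods. Let $K(n,m,\varepsilon)$ be the least $K$ for which such a mapping exists when behavior is private, and let $\bar K(n,m,\varepsilon)$ be the least $K$ when it is public.

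The lower bounds use a static counterpart of strategy mappings. A *menu rule of size $L$* assigns to each $i$ and $u^i$ a nonempty set $Y^i(u^i)$ of at most $L$ mixed actions.

**Definition 1.** A random game $U$, taking finitely many values, is *$(L,d)$-elusive for $\varepsilon$* if for every menu rule of size $L$ the following has probability at least $1-1/m$: every Nash $\varepsilon$-equilibrium $x$ of $U$ satisfies
$$\sum_{i=1}^n D(x^i\|y^i)\ge d\qquad\text{for all } y^1\in Y^1(u^1),\dots,y^n\in Y^n(u^n).$$

### 2.5 The Results

**Theorem 2.** *There are absolute constants $c_0,C>0$ such that the following holds for every fixed $n\ge2$ and $0<\varepsilon<1$.*

*(a) If $\varepsilon\ge1-1/n$, then $K(n,m,\varepsilon)$ and $\bar K(n,m,\varepsilon)$ are at most $2m+n$.*

*(b) If $\varepsilon<1-1/n$, then there is $c=c(n,\varepsilon)>0$ such that, for all sufficiently large $m$, both numbers lie between $m^{c\log m}$ and $m^{C\varepsilon^{-2}\log m}$.*

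*(c) If $\varepsilon\le1/50$, then in (b) one may take $c=c_0/\varepsilon^2$ for $K$, and $c=c_0/(n\varepsilon)^2$ for $\bar K$.*

The upper bounds use deterministic transitions. The lower bounds also exclude much weaker forms of convergence. For fixed $n$, fixed $\varepsilon<1-1/n$ and large $m$, we prove the following.

- Every uncoupled mapping to automata with at most $m^{c\log m}$ states has a win-lose game in which the private behavior is *never* an $\varepsilon$-equilibrium.
- Every uncoupled mapping to $K$-automata has a win-lose game in which the public behavior is an $\varepsilon$-equilibrium in an expected long-run fraction $O(\log K/\log^2m)$ of the periods.

These results concern period-by-period behavior. We make no claim about the number of states needed when only the empirical frequencies have to converge.

## 3 Two-Player Games

### 3.1 The duel

We construct a random game in which neither side can find a defense on its own. Fix $0<\delta<1$. For a large integer $M$ put
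$$p=\frac{\delta}{4},\qquad k=\left\lfloor\frac{\log M}{2\log(1/p)}\right\rfloor-1 .$$
Given a zero-one matrix $G$ and a set $T$ of rows, let $N(T)$ be the set of columns $v$ with $G(e,v)=1$ for all $e\in T$.

**Lemma 3.** *For all sufficiently large $M$ there is an $M\times M$ zero-one matrix $G$ with the following properties.*

*(i) If $|T|\le k$, then $N(T)$ is nonempty, and every row $e\notin T$ has a $1$ in at most a fraction $2p$ of the columns of $N(T)$.*

*(ii) For every set of at most $k$ columns, some row has a $1$ in all of them.*

The proof is in Appendix A. Fix such a matrix, and draw independently:

- a sequence $S=(e_1,\dots,e_k)$ of independent uniform elements of $[M]$;
- a uniformly random function $H:[M]\to[M]$, where $H(v)$ is called the *password* of column $v$.

A column $v$ is *authorized* if $G(e_l,v)=1$ for at least $(1-\delta)k$ indices $l$.

The *duel* has two sides, Row and Column, each with action set $[M]^2$. Row chooses two rows $(e,e')$. Column chooses a column and a proposed password $(v,z)$. The rules are:

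- Row wins if $z\ne H(v)$, or $G(e,v)=1$, or $G(e',v)=1$.
- Column wins if $v$ is authorized, $z=H(v)$, and $G(e,v)=G(e',v)=0$.

At most one side wins. *Row's information* is $H$. *Column's information* is $S$ together with the passwords of the authorized columns. Each side's information determines the set of action pairs at which that side wins.

Row can defeat the authorized columns by choosing a random term of $S$, but he does not know $S$. If there were no passwords, Column could hold Row's winning probability down to $O(\delta)$ by choosing a uniformly random column. The passwords take this defense away, and they tell Row nothing about $S$. They serve as an authentication code in the sense of [12].

Call a mixed action $y$ of one side *beaten* if there are

- a set $Z$ of that side's actions with $y(Z)\le M^{-1/4}$, and
- a mixed action of the other side that wins with probability at least $1-\delta$ against every action outside $Z$.

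**Lemma 4.** *There is $c_1=c_1(\delta)>0$ such that, for all sufficiently large $M$, the following holds. If a mixed action $y$ of either side is a function of that side's information, then $y$ is beaten with probability at least $1-\exp(-c_1\log^2M)$.*

**Proof.** *Case 1: $y$ belongs to Row.* Condition on $H$. Then $y$ is fixed and $S$ is still uniform. Call a row *heavy* if it appears in a pair drawn from $y$ with probability at least $M^{-1/2}$. There are at most $2\sqrt M$ heavy rows. Hence the probability that $e_l$ is heavy for more than $\delta k$ indices $l$ is at most
$$2^k\,(2M^{-1/2})^{\delta k}. \tag{2}$$

Suppose this does not happen. Let $T$ be the set of terms of $S$ that are not heavy, and let $Z$ consist of the pairs with a coordinate in $T$. Then $y(Z)\le kM^{-1/2}\le M^{-1/4}$.

Every column in $N(T)$ is authorized. Let Column choose $v$ uniformly from $N(T)$ and play $(v,H(v))$. By Lemma 3(i), against any $(e,e')\notin Z$ he wins with probability at least $1-4p=1-\delta$. So $y$ is beaten.

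*Case 2: $y$ belongs to Column.* Condition on Column's information. Then $y$ is fixed, and the passwords of the unauthorized columns are independent and uniform. A *forgery* is an action $(v,H(v))$ with $v$ unauthorized. Call an action *heavy* if its probability under $y$ is at least $M^{-1/2}$.

There are at most $\sqrt M$ heavy actions. Any $k$ distinct actions are all forgeries with probability at most $M^{-k}$. Thus the probability of at least $k$ heavy forgeries is at most
$$M^{-k/2}. \tag{3}$$

Let $Z$ be the set of forgeries that are not heavy. For each unauthorized $v$, put $W_v=\sqrt M\,y(v,H(v))$ if $(v,H(v))\in Z$, and $W_v=0$ otherwise. These variables are independent, lie in $[0,1]$, and satisfy $\sum_v\mathbb E W_v\le M^{-1/2}\le1$. Since $\exp(w)\le1+2w$ on $[0,1]$, we have $\mathbb E\exp(\sum_vW_v)\le \exp(2)$. Also $\sum_vW_v=\sqrt M\,y(Z)$, so Markov's inequality gives
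$$\Pr\big(y(Z)>M^{-1/4}\big)\le \exp(2-M^{1/4}). \tag{4}$$

Suppose that there are fewer than $k$ heavy forgeries and that $y(Z)\le M^{-1/4}$. By Lemma 3(ii), some row $e'$ has a $1$ in the column of every heavy forgery. Let Row play $(e_l,e')$, with $l$ uniform in $[k]$. An action outside $Z$ is of one of three kinds:

- It has a wrong password. Then Row wins.
- It is a heavy forgery. Then Row wins through $e'$.
- Its column is authorized. Then Row wins through $e_l$ with probability at least $1-\delta$.

So $y$ is beaten. Since $\delta$ is fixed and $k=\Theta(\log M)$, each of (2), (3) and (4) is $\exp(-\Omega(\log^2M))$. ∎

### 3.2 Small $\varepsilon$

A different game gives the dependence on $\varepsilon$. As in [9], a set of logarithmic size is hidden in the payoffs. Here it is placed in player 2's payoffs only, while player 1 is the one who has to play it.

**Lemma 5.** *Fix $0<\beta<1/2$, and put $k=\lfloor\log m/(2\beta^2)\rfloor$ and $\eta=m^{-1/8}$. For all sufficiently large $m$ there is an $m\times m$ matrix $G$ with entries $\pm1$ and the following property. For every set $T$ of $k$ rows there is a distribution $z_T$ on the columns such that*
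$$\beta-\eta\le G(e,z_T)\le2\beta+\eta\quad(e\in T),\qquad |G(e,z_T)|\le\eta\quad(e\notin T).$$

Here $G$ is extended bilinearly. The proof is in Appendix B.

**Proposition 6.** *There is an absolute constant $c_2>0$ such that, for every $n\ge2$, every fixed $0<\varepsilon\le1/50$ and all sufficiently large $m$, some random game is $(m^{c_2\varepsilon^{-2}\log m},\,c_2\log m)$-elusive for $\varepsilon$.*

**Proof.** Apply Lemma 5 with $\beta=24\varepsilon$. Let $S$ be a uniformly random set of $2k$ rows, and let $q$ be the uniform distribution on $S$. When player 1 chooses row $e$ and player 2 chooses column $v$, their payoffs are
$$u^1=\frac{1+G(e,v)}2,\qquad u^2=\frac{2+G(q,v)-G(e,v)}4 .$$
Any further players have payoff $0$.

Let $x$ be an $\varepsilon$-equilibrium, and let $T\subset S$ have $k$ elements. Player 1's deviation to $q$ gives $G(q,x^2)-G(x^1,x^2)\le2\varepsilon$. Player 2's deviation to $z_T$ then gives
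$$G(q,z_T)-G(x^1,z_T)\le6\varepsilon .$$
By Lemma 5 the left side is at least $\beta/2-2\beta x^1(T)-2\eta$. Therefore, for large $m$,
$$x^1(T)\ge\frac18-\frac{\eta}{24\varepsilon}\ge\frac1{10}. \tag{5}$$

Consider a menu rule of size $m^{k/4}$. Player 1's menu does not depend on $S$. For each $y$ in it, at most $\sqrt m$ rows have $y(e)\ge m^{-1/2}$. The probability that $S$ contains more than $k$ such rows is at most $4^km^{-k/2}$. Hence, except with probability $(4m^{-1/4})^k\le1/m$, every $y$ in the menu admits a $k$-element set $T\subset S$ with $y(T)\le km^{-1/2}\le m^{-1/4}$. By (1) and (5),
$$D(x^1\|y)\ge\tfrac1{40}\log m-\log2 .$$
Since $k=\lfloor\log m/(1152\varepsilon^2)\rfloor$, we may take $c_2=1/5000$. ∎

## 4 $n$-Player Games

### 4.1 Upper bounds

We first implement the profile of [8, 5, 17] with few states.

**Theorem 7.** *There is an uncoupled mapping to $(2m+n)$-automata with deterministic transitions such that, in every game, the behavior from period $n+1$ on is a fixed Nash $(1-1/n)$-equilibrium.*

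**Proof.** Define $b^i$ and $x^i$ successively for $i=1,\dots,n$. Let $b^i$ be the smallest best reply of player $i$ when each $j<i$ plays $x^j$ and each $j>i$ plays action $1$. Let $x^i$ select $b^i$ with probability $1/i$, and otherwise fall back on action $1$.

All players after $i$ fall back with probability $\prod_{j>i}(1-1/j)=i/n$. Conditional on this event, $b^i$ is a best reply, so any deviation from $x^i$ gains at most $1-1/i$. Conditional on its complement, the gain is at most $1$. The total gain is therefore at most
$$\frac in\Big(1-\frac1i\Big)+1-\frac in=1-\frac1n .$$

Note that $b^i$ is determined by $u^i$ and $b^1,\dots,b^{i-1}$. Player $i<n$ uses $i$ counting states to play action $1$ in periods $1,\dots,i$. In period $i$ he observes $b^1,\dots,b^{i-1}$. He then moves to one of $m$ display states, in which he plays $b^i$ until he sees player $n$ play action $2$. After that he enters one of $m$ absorbing states, in which he plays $x^i$.

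Player $n$ uses $n$ counting states to play action $1$ in periods $1,\dots,n-1$ and action $2$ in period $n$. In that period he observes $b^1,\dots,b^{n-1}$, and he enters an absorbing state that plays $x^n$. ∎

For smaller $\varepsilon$ we use exhaustive search. A mixed action is *$k$-uniform* if it is the empirical distribution of a sequence of $k$ actions. Babichenko, Barman and Peretz ([3], Corollary 1) proved that there is an absolute constant $C_0$ such that, for $0<\varepsilon<1$, every game has a Nash $\varepsilon$-equilibrium in $k$-uniform actions whenever $k\ge C_0\varepsilon^{-2}\log(nm/\varepsilon)$.

**Theorem 8.** *There is an absolute constant $C$ such that, for fixed $n\ge2$ and $0<\varepsilon<1$ and all sufficiently large $m$, there is an uncoupled $\varepsilon$-Nash mapping to automata with deterministic transitions and at most $m^{C\varepsilon^{-2}\log m}$ states.*

**Proof.** Choose $k=O(\varepsilon^{-2}\log m)$ so that every game has a $k$-uniform $\varepsilon/2$-equilibrium. Put $Q=\lceil4/\varepsilon\rceil$, and let $\tilde u^i$ be $u^i$ rounded down to multiples of $1/Q$. Rounding changes the gain from any deviation by at most $\varepsilon/4$.

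Player $i$ stores a sequence $\sigma^i\in[m]^k$, with empirical distribution $x^i$. The players repeat three steps.

*Test.* For each $b\in[m]$ they spend $k^n$ periods running through the tuples $\kappa\in[k]^n$, with player $i$ playing $\sigma^i(\kappa_i)$. During these periods he adds up the numbers $\tilde u^i(b,a^{-i}(t))-\tilde u^i(a(t))$. Their average is exactly $\tilde u^i(b,x^{-i})-\tilde u^i(x)$. He records an objection if it exceeds $3\varepsilon/4$.

*Vote.* Each player plays action $2$ if he has an objection, and action $1$ otherwise. If nobody objects, each player enters an absorbing state that plays $x^i$.

*Advance.* Otherwise each player signals, in one period, whether $\sigma^i$ is lexicographically last. Player $i$ replaces $\sigma^i$ by its cyclic successor if all players $j<i$ have signaled that theirs is last. All objections are erased.

This enumerates all profiles of sequences until one is accepted. Every $\varepsilon/2$-equilibrium passes the test, and every profile that passes is an $\varepsilon$-equilibrium.

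During a test a player stores $\sigma^i$, $b$, $\kappa$, the running sum and the objection bit. The other steps need four more states for each $\sigma^i$. The total is at most
$$m^k\big(2mk^n(2Qk^n+1)+4\big),$$
which is at most $m^{k+2}$ for large $m$. ∎

### 4.2 Elusive games below the threshold

We now let every two players fight a duel.

**Proposition 9.** *Fix $n\ge2$ and $0<\varepsilon<1-1/n$. There is $c_3>0$ such that, for all sufficiently large $m$, some random win-lose game is $(m^{c_3\log m},\,c_3\log m)$-elusive for $\varepsilon$.*

**Proof.** Put
$$\gamma=1-\frac1n-\varepsilon,\qquad\delta=\frac\gamma{2n},\qquad M=\big\lfloor m^{1/(2n-2)}\big\rfloor .$$
For each pair $i<j$, draw an independent duel with parameters $\delta$ and $M$, in which $i$ is Row and $j$ is Column. Fix a surjection from $[m]$ onto $([M]^2)^{n-1}$. Through it, each action of a player specifies an action in each of his duels. His payoff is $1$ if he wins all his duels, and $0$ otherwise. Two players cannot both do so, and hence
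$$\sum_i u^i(a)\le1\qquad\text{for all }a\in A. \tag{6}$$

Consider a menu rule of size $L=m^{c_3\log m}$, and number the entries of each menu, with repetitions if necessary. Fix a player, one of his duels, and an entry number. Conditional on all the other duels, his payoff function is determined by his information in this duel. So is the marginal of the chosen menu entry on this duel. By Lemma 4, all these marginals are beaten, except with probability at most
$$n(n-1)L\exp(-c_1\log^2M).$$
This is at most $1/m$ if $c_3$ is small enough and $m$ is large.

Suppose that all the marginals are beaten, and take any menu entries $y^1,\dots,y^n$. Each of the $n-1$ marginals of $y^j$ comes with an exceptional set and a counter. Let $Z^j\subset[m]$ consist of the actions of player $j$ that fall in the exceptional set in at least one duel. Then
$$y^j(Z^j)\le nM^{-1/4}. \tag{7}$$

Let $x$ be an $\varepsilon$-equilibrium. By (6), some player $i$ has $u^i(x)\le1/n$. Let him deviate by using, in his duel with each $j$, the counter to the corresponding marginal of $y^j$. He fails to win that duel with probability at most $\delta+x^j(Z^j)$. Thus
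$$\varepsilon\ge1-(n-1)\delta-\sum_{j\ne i}x^j(Z^j)-\frac1n ,$$
which gives $\sum_jx^j(Z^j)\ge\gamma/2$. By (1) and (7),
$$\sum_jD(x^j\|y^j)\ge\frac\gamma2\log\frac{M^{1/4}}n-n\log2 .$$
This is at least $c_3\log m$ if $c_3$ is small enough and $m$ is large. ∎

### 4.3 Lower bounds for automata

The private behavior of an automaton lies in a menu with one entry per state. The public behavior need not lie in any finite menu. We show that on average it stays close to one in relative entropy. The tool is the standard logarithmic-loss bound for a Bayesian mixture. Related entropy arguments appear in [19] for automata and in [21] for hidden Markov models.

**Theorem 10.** *Suppose that some random game is $(L,d)$-elusive for $\varepsilon$, where $d>0$ and $L\ge m^n$. Put $r=\lfloor\log L/(n\log m)\rfloor$. For every uncoupled strategy mapping to $K$-automata:*

*(i) If $K\le L$, then in some realization of the game the private behavior is never a Nash $\varepsilon$-equilibrium.*

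*(ii) In some realization of the game, among any $r$ consecutive periods, the expected number in which the public behavior is a Nash $\varepsilon$-equilibrium is at most $n(\log K)/d$.*

**Proof.** (i) Use the menus $\{f^i(s):s\in\Psi^i\}$, and take a realization for which the conclusion of Definition 1 holds. If the private behavior were an $\varepsilon$-equilibrium $x$, the choice $y=x$ would give $0\ge d$.

(ii) Fix a player $i$ and his automaton. For a state $s$ and a sequence $w=(a_1,\dots,a_\tau)\in A^\tau$, define
$$\ell^i_s(w)=\sum_{s_1=s,\;s_2,\dots,s_\tau}\ \prod_{h=1}^{\tau}f^i(s_h)(a_h^i)\prod_{h=1}^{\tau-1}g^i(a_h,s_h)(s_{h+1}),$$
with value $1$ on the empty sequence. This is the probability that the automaton, started at $s$ and fed the other players' actions in $w$, produces its own actions in $w$. The number $\ell^i_s(wa)$ depends on $a\in A$ only through $a^i$, and its sum over $a^i$ is $\ell^i_s(w)$.

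Let $\ell^i$ be the uniform average of $\ell^i_s$ over the states, and define a mixed action by
$$y^i_w(a^i)=\frac{\ell^i(wa)}{\ell^i(w)}.$$
If $\ell^i(w)=0$, let $y^i_w$ be uniform. The mixed actions $y^i_w$, for $w$ of length less than $r$, depend only on $u^i$. There are at most $m^{nr}\le L$ of them, so they form a menu rule of size $L$. Fix a realization of the game for which the conclusion of Definition 1 holds for this rule.

Fix a period $t$, and condition on a history $a(1),\dots,a(t-1)$ of positive probability. The joint probability of this history and of the states in period $t$ is a product with one factor for each player. So the states are conditionally independent. Let $\pi^i$ be the conditional distribution of $s^i(t)$, and put $\lambda^i=\sum_s\pi^i(s)\ell^i_s$. Then
$$\lambda^i(w)\le K\ell^i(w)\qquad\text{for every }w. \tag{8}$$
A continuation $w$ has conditional probability $\prod_i\lambda^i(w)$. After $w$, player $i$'s public behavior therefore gives $a^i$ probability $\lambda^i(wa)/\lambda^i(w)$.

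Write $w_\tau=(a(t),\dots,a(t+\tau-1))$. Telescoping and (8) give, almost surely,
$$\sum_{\tau=0}^{r-1}\log\frac{\bar x^i(t+\tau)\big(a^i(t+\tau)\big)}{y^i_{w_\tau}\big(a^i(t+\tau)\big)}=\log\frac{\lambda^i(w_r)}{\ell^i(w_r)}\le\log K .$$
Given the history before period $t+\tau$, the expectation of the term with index $\tau$ is $D(\bar x^i(t+\tau)\|y^i_{w_\tau})$. Taking expectations and summing over the players, we obtain
$$\sum_{\tau=0}^{r-1}\mathbb E\Big[\sum_{i=1}^nD\big(\bar x^i(t+\tau)\,\|\,y^i_{w_\tau}\big)\Big]\le n\log K .$$
The inner sum is nonnegative, and it is at least $d$ whenever $\bar x(t+\tau)$ is an $\varepsilon$-equilibrium. This proves (ii). ∎

**Proof of Theorem 2.** The upper bounds are Theorems 7 and 8. They apply to both notions of behavior because the transitions are deterministic.

For the lower bounds, suppose that an $(L,d)$-elusive game exists. Theorem 10(i) gives $K(n,m,\varepsilon)>L$. For a mapping that is $\varepsilon$-Nash in the public sense, the probability that $\bar x(t)$ is an $\varepsilon$-equilibrium tends to $1$. The expected number in Theorem 10(ii) then tends to $r$, and so
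$$\log\bar K(n,m,\varepsilon)\ge\frac{rd}n\ge\frac{d\log L}{2n^2\log m}.$$
Proposition 9 now gives (b), and Proposition 6 gives (c). ∎

The two statements following Theorem 2 come from Proposition 9 and Theorem 10. For the second, the expected long-run fraction is at most $n(\log K)/(rd)=O(\log K/\log^2m)$.

### 4.4 Communication

Consider protocols in which each player knows his own payoff function, the players broadcast bits, and each then outputs his own mixed action, as in [13, 7]. Private and public randomness are allowed. The proof of Theorem 7 gives a $(1-1/n)$-equilibrium with $(n-1)\lceil\log_2m\rceil$ bits.

**Corollary 11.** *Fix $n\ge2$ and $0<\varepsilon<1-1/n$. A protocol that outputs a Nash $\varepsilon$-equilibrium with probability at least $1/2$ in every win-lose game must use $\Omega(\log^2m)$ bits in the worst case.*

**Proof.** Suppose that at most $b$ bits are used, and fix all the random choices. A player's output is determined by his payoff function and the transcript. The possible outputs therefore form a menu rule of size $2^{b+1}$. If $2^{b+1}\le m^{c_3\log m}$, the protocol succeeds on the random game of Proposition 9 with probability at most $1/m$. Averaging over the random choices gives a contradiction for large $m$. ∎

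For two players and any fixed $\varepsilon>(3-\sqrt5)/2\approx0.382$, the protocol of Czumaj et al. [7], which builds on [6, 13], uses $O(\log^2m)$ bits. Hence the communication complexity is $\Theta(\log^2m)$ throughout the range $(3-\sqrt5)/2<\varepsilon<1/2$.

## 5 Appendix A. Proof of Lemma 3

Let the entries of $G$ be independent, each equal to $1$ with probability $p$. For a set $T$ of at most $k+1$ rows, $|N(T)|$ is binomial with mean $Mp^{|T|}\ge\sqrt M$. By the Chernoff bound,
$$\tfrac23Mp^{|T|}\le|N(T)|\le\tfrac43Mp^{|T|} \tag{9}$$
fails with probability at most $2\exp(-\sqrt M/27)$. The same is true with rows and columns exchanged. There are at most $2(M+1)^{k+1}=\exp(O(\log^2M))$ sets to consider. So, for large $M$, some matrix satisfies (9) for all of them.

For $|T|\le k$ and $e\notin T$, (9) gives $N(T)\ne\emptyset$ and $|N(T\cup\{e\})|\le2p|N(T)|$. This is (i). The lower bound in (9), applied to the transposed matrix, gives (ii). ∎

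## 6 Appendix B. Proof of Lemma 5

Let the entries of $G$ be independent uniform signs. For a set $T$ of $k$ rows, let $V(T)$ be the set of columns whose average over $T$ lies in $[\beta,2\beta]$. By Cramér's theorem, as $k\to\infty$ a given column belongs to $V(T)$ with probability $\exp(-(I(\beta)+o(1))k)$, where
$$I(\beta)=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta)<\beta^2 .$$
For large $m$ this probability is at least $\exp(-\beta^2k)\ge m^{-1/2}$. By the Chernoff bound, $|V(T)|\ge\sqrt m/2$ except with probability $\exp(-\sqrt m/8)$.

Condition on a value of $V(T)$ of at least this size, and let $z_T$ be uniform on it. The columns in $V(T)$ are conditionally independent. An entry of such a column has conditional mean $0$ if its row is outside $T$. If its row is in $T$, then by symmetry its conditional mean lies in $[\beta,2\beta]$. By Hoeffding's inequality, $G(e,z_T)$ differs from its conditional mean by more than $\eta$ with probability at most
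$$2\exp(-\eta^2|V(T)|/2)\le2\exp(-m^{1/4}/4).$$
There are at most $m^{k+1}=\exp(O(\log^2m))$ pairs $(T,e)$. A union bound completes the proof. ∎
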